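# The Value of Fully Adaptive Composition in Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Privacy filters let an analyst choose the privacy parameters of each computation after seeing earlier results. Whitehouse, Ramdas, Rogers and Wu showed that this freedom costs essentially nothing relative to advanced composition, and asked whether it brings any benefit. We determine how large the benefit can be. There is a problem that their filter solves in $k$ steps with $\sum\epsilon_j^2\le v$ and $\sum\delta_j\le\delta$, but for which every schedule of parameters fixed in advance needs
$$\sum\epsilon_j^2=\Omega\big(v\min\{\log k,\log(1/\delta)\}\big).$$
This factor is the largest possible. The lower bound holds at constant success probability, and the schedule may use arbitrary algorithms, any number of steps, and a polynomially larger $\delta$. It follows from an exchange theorem for steps of different sizes: small steps cannot be pooled into a larger one, and a large step buys only as many smaller ones as basic and advanced composition provide. For streaming data, we also show that fixed schedules lose a factor $\sqrt{\log k}$ in $\epsilon$, even under the optimal composition theorem.

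## 1 Introduction

An algorithm $A$ is $(\epsilon,\delta)$-*differentially private* (DP) [7] if, for all neighboring datasets $x,x'$ and all events $G$,
$$\mathbb P(A(x)\in G)\le e^\epsilon\,\mathbb P(A(x')\in G)+\delta .$$
Large private computations are assembled from small ones. Suppose step $j$ is $(\epsilon_j,\delta_j)$-DP, and put $V=\sum_j\epsilon_j^2$ and $\Delta=\sum_j\delta_j$. By advanced composition [8, 10], for every $\delta'>0$ the whole computation is
$$\Big(\sqrt{2V\log(1/\delta')}+V/2,\ \ \Delta+\delta'\Big)\text{-DP}.\tag{1}$$

Classically, the parameters form a *schedule* that is fixed in advance. Whitehouse, Ramdas, Rogers and Wu [23] proved that (1) survives when the parameters depend on earlier outputs, provided the two sums stay within fixed budgets. They call $V$ the *intrinsic time*. Among their open problems is whether choosing parameters adaptively improves the performance of iterative algorithms.

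We study the general form of this question: can a fully adaptive analyst solve problems that no schedule of comparable cost can solve? There are two reasons to suspect not. A schedule can *split* a large step into many small ones, which is lossless for Gaussian noise. It can also *merge* many small steps into one. Since a step may be any private algorithm, a lower bound has to exclude every way of combining the two.

We prove such a lower bound. For each step size in a wide range, we construct a problem that can be solved efficiently only with steps of about that size. An adaptive analyst learns from the data which size is needed. A schedule has to pay for all of them.

### 1.1 Related Work

**Privacy Composition:** The best guarantee that follows from a schedule is known exactly [10, 17]. Fingerprinting arguments [4, 21] show that advanced composition gives optimal accuracy for counting queries. These results compare a composition with a single private algorithm, and do not distinguish between compositions with the same budget.

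**Privacy Filters:** Filters were introduced by Rogers et al. [19] and sharpened in [9, 23]. Regehr et al. [18] and Tran et al. [22] show that exact accounting does not in general give a valid filter. This line of work concerns the cost of adaptivity.

On its benefit, Lee and Kifer [12] report empirical gains for gradient descent. Leeman and Manurangsi [13, Appendix A] observe that for Gaussian queries, equal budgets simulate adaptive ones within a factor of two. We know of no published lower bound against schedules of arbitrary private algorithms.

**Lower Bound Techniques:** We use fingerprinting for selection problems [20], and Steinke and Ullman's idea [21] of gaining a factor $\sqrt{\log(1/\delta)}$ from groups of correlated rows. Lemma 4 is in the spirit of the generalization theorems of adaptive data analysis [1, 11]. Its proof uses the variance drop inequality [15] and a standard coupling [2]. Our algorithms use the exponential mechanism [16] and propose-test-release [6].

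### 1.2 Summary of Contributions

**Exchange Rates:** Theorem 1 of Section 3 determines, up to constants, how much work at one privacy level can be bought with steps at other levels.

**Informal Theorem 1.** *For each $\epsilon_0$ there is a search problem in which one $(\epsilon_0,\delta)$-DP step finds a solution with constant probability. Any schedule with $V\le1$ and $\Delta\le\delta^{1-c}$ finds, in expectation, at most*
$$1+O\Bigg(\sum_{j:\ \epsilon_j\ge c\epsilon_0}\Big(\frac{\epsilon_j}{\epsilon_0}+\frac{\epsilon_j^2}{\epsilon_0^2\log(1/\delta)}\Big)\Bigg)$$
*solutions. Here $c>0$ is an absolute constant.*

The two terms are the rates of basic and advanced composition. Steps smaller than $c\epsilon_0$ contribute nothing, even if their total intrinsic time is far above $\epsilon_0^2$.

**Fixed Schedules:** Theorems 2 and 3 of Section 4 show that fixing the schedule costs a factor $\Theta(\min\{\log k,\log(1/\delta)\})$ in intrinsic time in the worst case. The lower bound uses the usual neighboring relation on $n$ rows, with $\delta\le n^{-2}$. Theorem 4 treats streams, where the loss grows without bound in $k$. Our bounds are asymptotic, and we have not optimized constants.

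## 2 Background on Differential Privacy

A dataset has $n$ rows, and neighbors differ in one row. All spaces are standard Borel, all algorithms are probability kernels, and logarithms are natural.

**Definition 1 (Interactions and Schedules).** An *interaction* is a finite sequence of algorithms $A_j(x;y_{1:j-1})$, where $y_j$ is the output of step $j$. Its result is a function of the transcript $(y_j)_j$. For every history $y_{1:j-1}$, step $j$ is $(\epsilon_j,\delta_j)$-DP, and the parameters may depend on that history.

- The interaction has *budget* $(v,\delta)$ if $\sum_j\epsilon_j^2\le v$ and $\sum_j\delta_j\le\delta$ on every transcript.
- It *follows a schedule* if the parameters are constants. We then write $V=\sum_j\epsilon_j^2$ and $\Delta=\sum_j\delta_j$.

Under a schedule, the algorithms themselves are still chosen adaptively. The analyst's own random choices count as $(0,0)$-DP steps.

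The first of our two standard tools follows by iterating the definition of DP.

**Lemma 1 (Group Privacy).** *Let $A$ be $(\epsilon,\delta)$-DP, let $x,x'$ differ in at most $g$ rows, and let $0\le\Psi\le B$. Then*
$$\mathbb E\Psi(A(x))\le e^{g\epsilon}\big(\mathbb E\Psi(A(x'))+g\delta B\big).$$

**Lemma 2 (Privacy Filter [23]).** *An interaction with budget $(v,\delta)$ satisfies $\delta$-approximate $\frac v2$-zero-concentrated DP in the sense of [3]. It also satisfies (1) with $V=v$ and $\Delta=\delta$.*

## 3 Exchange Rates

Fix $\alpha=10^{-6}$. Let $n$ be large, and put $L=\log n$ and $b=\lceil L\rceil$. Let $\lambda$ be an integer with $128\le\lambda\le n^\alpha$. The problem we define is tuned to steps of size about $1/\lambda$. All asymptotic statements are uniform in $\lambda$ and in the interaction.

**The Search Problem:** An *item* is a set of three row indices, so there are $N=\binom n3$ items. Each row reports a *key* in $[0,1]$ for every item that contains it. A dataset is *consistent* if the three reports agree for every item.

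A *candidate* is an unordered pair of distinct items, and $\Omega$ is the set of candidates. Each row casts a *vote* in $\{0,1\}$ on every candidate. Fix a partition of the rows into $b$ blocks of size at least $\lfloor n/b\rfloor$, and let $c_{\omega,l}$ be the sum of the votes on $\omega$ in block $l$. The *score* of $\omega$ is
$$s_\omega=\sum_{l=1}^b\cos(2\pi c_{\omega,l}/\lambda).$$
We call $\omega$ *popular* if $s_\omega\ge b/2$.

A *solution* is a popular candidate together with the keys of its two items. The analyst outputs a finite list of proposed solutions. The *yield* is the number of distinct solutions in the list, capped at $\lambda^2$.

We promise that popular candidates are spread evenly over the items. Define
$$u_\omega=\exp\big(8\min\{s_\omega-3b/4,\,0\}\big),\qquad W=N\max_a\sum_{\omega\ni a}u_\omega .$$
A dataset is *$\lambda$-regular* if it is consistent and $\sum_{\omega\text{ popular}}u_\omega\ge W/4$.

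**The Hard Distribution:** Under the distribution $\mu_\lambda$, the dataset is consistent and the keys are independent and uniform. The votes are independent of the keys and are generated as follows.

Put $T=\lambda^4b^2$. In each block, fix disjoint sets of rows called *clusters*, with $T$ clusters of each size $g=1,\dots,\lambda-1$. These occupy at most $\lambda^6b^2\le\lfloor n/b\rfloor$ rows of the block. The remaining rows vote 0. Independently for each cluster and each candidate, draw the number of ones uniformly from $\{0,\dots,g\}$ and place them uniformly at random in the cluster.

**Theorem 1 (Exchange Rates).** *There is an absolute constant $C$ such that the following hold for all large $n$.*

*(a) A dataset drawn from $\mu_\lambda$ is $\lambda$-regular with probability at least $0.99$. There is a $\big(128/\lambda,\,(7\lambda L/n)^3\big)$-DP algorithm that returns a solution with probability at least $1/4$ on every $\lambda$-regular dataset. It returns any given candidate with probability at most $1/N$.*

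*(b) Suppose an interaction follows a schedule with $V\le1$ and $\Delta\le n^{-3+10\alpha}$. Then its expected yield under $\mu_\lambda$ is at most*
$$1+C\sum_{j:\ \lambda\epsilon_j\ge1/100}\Big(\lambda\epsilon_j+\frac{(\lambda\epsilon_j)^2}{L}\Big).$$

Part (a) is proved in Appendix C. It shows that both terms in (b) are needed. Indeed, a step with $128/\lambda\le\epsilon_j\le1$ and $\delta_j\ge n^{-3+6\alpha}$ can run $\Omega(\lambda\epsilon_j+(\lambda\epsilon_j)^2/L)$ copies of that algorithm, by basic or advanced composition.

The idea behind (b) is as follows. Only three rows hold each key, so no step can aim at a particular item. Keys can be released only at random. Whatever the analyst learned earlier therefore says almost nothing about the candidates whose keys are released next. The step that releases the keys must find popular candidates by itself, and fingerprinting limits how many it can find.

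Three lemmas make this precise. The first attributes each learned key to one step, even if that step releases only an encoding or a fragment of it.

**Lemma 3 (Exposure).** *Consider datasets $x(\sigma,z)$, where $\sigma=(\sigma_a)_a$ is a finite table of keys in $[0,1]$ and $z$ ranges over a finite set. Suppose that changing one key changes at most $g$ rows. Let an interaction follow a schedule of length $J$ and output finitely many guesses for each key.*

*Then there are sets $S_0\subseteq\dots\subseteq S_J$ of "exposed" indices, with $S_j$ a function of $(\sigma,y_{1:j})$ alone, such that:*

1. *$S_0=\emptyset$ for almost every $\sigma$.*
2. *If $\sigma_a$ is among the guesses for $a$, then $a\in S_J$.*
3. *For all $\sigma$, $z$, $y_{1:j-1}$ and $a\notin S_{j-1}$, running step $j$ on $x(\sigma,z)$ gives $a\in S_j$ with probability at most $ge^{g\epsilon_j}\delta_j$.*

The second lemma says that the transcript is uninformative about a well-spread random set of candidates. Put $M=n^{13\alpha}$.

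**Lemma 4 (Freshness).** *In the setting of Theorem 1(b), let $I$ be a union of clusters with $|I|\le\lambda b$. Fix the keys and the votes outside $I$. Let $Z$ denote the votes in $I$, let $\mu$ be their law, and let $H$ be the transcript. For each transcript $h$, let*
$$F_h=\sum_{R\subseteq\Omega}\nu_h(R)\,\phi_{h,R},$$
*where $\phi_{h,R}(z)\in[0,1]$ depends only on the votes on candidates in $R$. Suppose the weights are nonnegative and satisfy*
$$\sum_R\nu_h(R)\le M^2,\qquad \sum_{R\ni\omega}\nu_h(R)\le122\Delta\quad\text{for all }\omega .$$
*Then $\mathbb EF_H(Z)\le\sup_h\int F_h\,d\mu+1/n$.*

The third lemma shows that popular candidates leave a fingerprint on clusters of every size up to $\lambda/2$. Write $\operatorname{pop}(R)$ for the number of popular candidates in $R$.

**Lemma 5 (Fingerprints).** *There is an event $\mathcal G$ with $\mu_\lambda(\mathcal G)\ge1-1/n$ such that the following holds for every $1\le g\le\lambda/2$. For each cluster $t$ of size $g$ and each $R\subseteq\Omega$, there is a statistic $D_t(R)\le2|R|$, depending only on the votes on candidates in $R$, such that:*

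1. *Conditionally on the votes outside $t$, $\ \mathbb E\exp(D_t(R)/320)\le1$.*
2. *With $\operatorname{avg}_t$ the average over all clusters of size $g$,*
$$\operatorname{pop}(R)\le16(\lambda/g)^2\operatorname{avg}_tD_t(R)+48\lambda^2|R|\big(n^{-1/6000}+\mathbf 1_{\mathcal G^c}\big).$$

Lemma 3 is proved in Appendix A, and Lemmas 4 and 5 in Appendix B.

**Proof of Theorem 1(b).** Apply Lemma 3 with $z$ the table of votes and $g=3$. Since $\epsilon_j\le1$, step $j$ newly exposes a given item with probability at most $3e^3\delta_j\le61\delta_j$. Hence
$$\mathbb E|S_J|\le61N\Delta\le11n^{10\alpha},\qquad \mathbb P(|S_J|>M)\le11n^{-3\alpha}.$$

If $|S_j|\le M$, let $R_j$ be the set of candidates contained in $S_j$ but not in $S_{j-1}$. Otherwise let $R_j=\emptyset$. Then $\sum_j|R_j|\le M^2$ always. Since the yield is at most $\lambda^2\le n^{2\alpha}$,
$$\mathbb E[\text{yield}]\le\sum_j\mathbb E\operatorname{pop}(R_j)+o(1).\tag{2}$$

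For a union of clusters $I$, let $R_j^I$ be the set obtained in place of $R_j$ if we keep the true history $y_{1:j-1}$ but run step $j$ with the votes in $I$ set to zero. Its conditional law is determined by the keys, the history, and the votes outside $I$. Every candidate in $R_j^I$ contains a newly exposed item, and each such item lies in at most $M$ of these candidates. So, for all keys, histories and votes,
$$\mathbb P(\omega\in R_j^I)\le122\delta_j,\qquad \mathbb E|R_j^I|\le61MN\delta_j .\tag{3}$$
Below, $\operatorname{pop}$ and $D_t$ are always evaluated on the true votes.

*Small steps.* Call step $j$ small if $\lambda\epsilon_j<1/100$. Let $I$ consist of one cluster of size $\lambda-1$ from each block. For a small step, $e^{|I|\epsilon_j}\le e^{b/100}\le2n^{1/100}$. Lemma 1, applied conditionally on the dataset and the history, gives
$$\sum_{j\text{ small}}\mathbb E\operatorname{pop}(R_j)\le2n^{1/100}\big(\mathbb EF_H(Z)+\lambda b\Delta M^2\big),$$
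where
$$F_h=\sum_\omega\Big(\sum_{j\text{ small}}\mathbb P(\omega\in R_j^I\mid h_{1:j-1})\Big)\mathbf 1\{s_\omega\ge b/2\}.$$
By (3), this function meets the conditions of Lemma 4, with weights supported on singletons.

Given the votes outside $I$, the counts $c_{\omega,1},\dots,c_{\omega,b}$ are independent and uniform modulo $\lambda$. By Hoeffding's inequality, $\omega$ is popular with probability at most $e^{-b/8}\le n^{-1/8}$. Lemma 4 therefore gives $\mathbb EF_H(Z)\le M^2n^{-1/8}+1/n$. All small steps together contribute $o(1)$ to (2).

*Large steps.* Now let $\lambda\epsilon_j\ge1/100$. Choose the cluster size
$$g=\min\big\{\lfloor\lambda/2\rfloor,\ \lfloor L/(10\epsilon_j)\rfloor\big\}\ge1,$$
so that $e^{g\epsilon_j}\le n^{1/10}$. Fix a cluster $t$ of size $g$, and put $q=320g\epsilon_j$. Integrating the tail bound from Lemma 5(1) shows that, for every fixed $R$ and all votes outside $t$,
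$$\mathbb E(D_t(R)-q)_+\le320e^{-g\epsilon_j}.$$

Apply Lemma 4 with $I=t$, with $\nu_h$ the conditional law of $R_j^t$, and with $\phi_{h,R}=(D_t(R)-q)_+/(2M^2)$ on the support of $\nu_h$. Its conditions hold by (3) and $|R_j^t|\le M^2$. Combining it with Lemma 1,
$$\mathbb E(D_t(R_j)-q)_+\le e^{g\epsilon_j}\Big(320e^{-g\epsilon_j}+\frac{2M^2}{n}+2M^2g\delta_j\Big)\le321 .$$
Thus $\mathbb ED_t(R_j)\le321(g\epsilon_j+1)$ for every cluster $t$ of size $g$.

Now use Lemma 5(2). Its error terms, summed over all large steps, have expectation at most
$$48\lambda^2M^2(n^{-1/6000}+1/n)=o(1),$$
because $28\alpha<1/6000$. Its main term has expectation $O\big((\lambda/g)^2(g\epsilon_j+1)\big)$. There are two cases.

- If $g=\lfloor\lambda/2\rfloor$, this is $O(\lambda\epsilon_j)$, since $\lambda\epsilon_j\ge1/100$.
- Otherwise $L/20\le g\epsilon_j\le L/10$, and it is $O((\lambda\epsilon_j)^2/L)$.

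Substituting in (2) completes the proof. ∎

## 4 Fixed Schedules

We now compare schedules with fully adaptive interactions. A *problem* specifies a set of admissible datasets and the acceptable outputs for each. Privacy is required on all datasets, and success only on the admissible ones.

### 4.1 Static Data

There are two general ways to remove adaptivity. The first uses the ruler sequence, much as in the universal restart strategy of Luby, Sinclair and Zuckerman [14].

**Theorem 2 (Simulation by a Schedule).** *Let $0<v\le1$ and $0<\delta\le1/e$. Every interaction with at most $k$ steps and budget $(v,\delta)$ can be simulated exactly under each of the following schedules, which depend only on $(k,v,\delta)$:*

1. *A schedule with $V\le6(h+1)v$ and $\Delta\le6(h+1)\delta$, where $h=\lceil\log_2k\rceil$.*
2. *A schedule with $V\le4v\log(1/\delta)$ and $\Delta=2\delta$.*

**Proof.** Put $K=2^h$. For $j=1,\dots,6K$, let $\kappa_j$ be the largest power of two that divides $j$ and is at most $K$. Give slot $j$ the parameters $(\sqrt{v\kappa_j/K},\,\delta\kappa_j/K)$. Since $\sum_j\kappa_j\le6K(h+1)$, the totals are as claimed in (1).

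Suppose the interaction next requests an $(\epsilon_i,\delta_i)$-DP step. Let $r_i$ be the least power of two that is at least $K\max\{\epsilon_i^2/v,\ \delta_i/\delta,\ 1/k\}$. Run the step in the next slot whose index is a multiple of $r_i$, and run constant algorithms in the slots skipped. That slot has $\kappa_j\ge r_i$, so it is large enough. The index advances by at most $\sum_ir_i\le6K$ in total.

For (2), run the whole interaction as one step and apply Lemma 2 with $\delta'=\delta$. ∎

The better of these two simulations is optimal, even if the schedule only has to solve the same problem.

**Theorem 3 (The Value of Adaptivity).** *There is an absolute constant $c>0$ with the following property. Let $\delta$ be sufficiently small, let $k$ be sufficiently large, and let $\delta^c\le v\le1/\log(1/\delta)$. Then there is a problem on $n$ rows, with $\delta\le n^{-2}$, such that:*

1. *An interaction with at most $k$ steps and budget $(v,\delta)$ solves it with probability at least $0.9$.*
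2. *Any interaction that solves it with probability at least $0.1$ while following a schedule with $\Delta\le\delta^{1-c}$ has*
$$V\ge c\,v\min\{\log k,\ \log(1/\delta)\}.$$

The range of $v$ includes the usual setting, in which (1) gives a constant $\epsilon$. The interaction in part 1 makes only one adaptive choice of parameters.

**Proof.** Let $n=\lceil\delta^{-1/(3-6\alpha)}\rceil$ and take $c\le\alpha/3$. For small $\delta$,
$$n^{-3+6\alpha}\le\delta\le n^{-2},\qquad \delta^{1-c}\le n^{-3+10\alpha},\qquad v\ge n^{-\alpha}.$$
Put $m_\lambda=\lfloor v\lambda^2/2^{15}\rfloor$. Let $\Lambda$ be the set of powers of two $\lambda\le n^\alpha$ with $200\le m_\lambda\le k-1$. Every such $\lambda$ exceeds 128, and
$$\Omega(\min\{\log k,L\})\le|\Lambda|\le L .$$

Add to each row a label in $\Lambda$. A dataset is admissible if all its rows have the same label $\lambda$ and it is $\lambda$-regular. An output is acceptable if its yield is at least $m_\lambda/8$.

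*Part 1.* Select a most frequent label $\lambda$ by the exponential mechanism with parameter $\sqrt{v/2}$. On admissible data this errs with probability at most $|\Lambda|e^{-n\sqrt{v/8}}=o(1)$. Then run the algorithm of Theorem 1(a) $m_\lambda$ times. On every transcript,
$$\sum_j\epsilon_j^2\le\frac v2+m_\lambda\frac{2^{14}}{\lambda^2}\le v,\qquad \sum_j\delta_j\le\lambda^2(7\lambda L/n)^3\le\delta .$$
By a Chernoff bound, fewer than $m_\lambda/8$ runs succeed with probability at most $e^{-m_\lambda/32}<0.01$. Some candidate is repeated with probability at most $m_\lambda^2/N=o(1)$.

*Part 2.* If $V>1$ there is nothing to prove. Otherwise fix $\lambda\in\Lambda$ and draw the data from $\mu_\lambda$, with all labels equal to $\lambda$. The expected yield is at least $0.099\,m_\lambda/8\ge1+m_\lambda/200$. Apply Theorem 1(b) and divide by $\lambda^2$. For an absolute constant $c_1>0$,
$$c_1v\le\sum_j\frac{\epsilon_j}{\lambda}\,\mathbf 1\{1/\lambda\le100\epsilon_j\}+\frac VL .$$
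Now sum over $\lambda\in\Lambda$. For each $j$, the first term is a geometric series with sum at most $200\epsilon_j^2$. Therefore
$$c_1v|\Lambda|\le200V+V|\Lambda|/L\le201V .\qquad∎$$

This gap cannot be closed by analyzing the schedule with a sharper composition theorem. By Lemma 2 and Pinsker's inequality, the adaptive interaction keeps neighboring transcripts within total variation distance $\delta+\sqrt v/2$. On the other hand, every schedule is followed by some interaction for which this distance is at least $\min\{1,\sqrt V\}/10$ (Appendix D). So for $k\ge1/\delta$, the best bound on membership inference advantage that follows from the schedule is worse by a factor $\Omega(\sqrt{\log(1/\delta)})$.

### 4.2 Streaming Data

On static data, no separation is possible at one prescribed pair $(\epsilon,\delta)$, since the whole interaction can be run as a single $(\epsilon,\delta)$-DP step. That option disappears when the data arrive over time.

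In a *streaming problem*, each row receives a new entry in each round, and neighbors differ in one entire row. A step may read only the entries received so far. The analyst may take any number of steps in a round, and closes the round by announcing its answer.

A schedule *certifies* $(\epsilon',\delta')$ if every interaction that follows it is $(\epsilon',\delta')$-DP. This is the guarantee computed by the optimal composition theorems [10, 17].

**Theorem 4 (Separation from Optimal Composition).** *Let $\delta$ be sufficiently small, $\delta^{1/4}\le v\le1$, and $k\ge\log^2(1/\delta)$. There is a streaming problem such that:*

1. *An interaction with at most $k$ steps and budget $(v,\delta)$ solves it with probability at least $0.9$. This interaction is $\big(2\sqrt{v\log(1/\delta)},\,2\delta\big)$-DP.*
2. *If it is solved with probability at least $0.1$ under a schedule that certifies $(\epsilon',\delta^{2/3})$, then*
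$$\epsilon'=\Omega\big(\sqrt{v\log(1/\delta)\log k}\big).$$

The proof is in Appendix D. The first schedule of Theorem 2 preserves the order of the steps, so it applies to streams. It matches part 2 whenever $k$ is at most polynomial in $1/\delta$.

## 5 Future Directions

Our problems are built for the lower bound. They have long rows and real-valued keys, and we do not know whether a comparable gap occurs for a standard task such as convex optimization. Our argument also relies on steps with $\delta_j>0$, and it does not address analysts restricted to pure DP. Finally, Theorem 1(b) ignores the order of the steps. Deciding exactly when one schedule can simulate another may require lower bounds that take the order into account.

## A Measure-Theoretic Details

**Proof of Lemma 3.** Fix an index $a$, and let $\sigma^0$ be the table $\sigma$ with $\sigma_a$ replaced by 0. Call a measurable set of pairs $(\sigma,h)$ *thin* if, whenever $h$ and the other keys are fixed, the values of $\sigma_a$ that it contains form a Lebesgue null set.

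We define thin sets backward in time. Let $B_J$ be the set of $(\sigma,y_{1:J})$ for which $\sigma_a$ is among the guesses for $a$. It is thin because there are finitely many guesses. Given $B_j$, let $B_{j-1}$ be the set of $(\sigma,h)$ such that, for some $z$,
$$\mathbb P_{y\sim A_j(x(\sigma^0,z);\,h)}\big((\sigma,h,y)\in B_j\big)>0 .\tag{4}$$
The law of $y$ in (4) does not depend on $\sigma_a$. By Fubini's theorem, the probability in (4) therefore integrates to zero over $\sigma_a$. There are finitely many $z$, so $B_{j-1}$ is thin.

Put $a\in S_j$ if $(\sigma,y_{1:i})\in B_i$ for some $i\le j$. Properties 1 and 2 are immediate. If $a\notin S_{j-1}$, then the probability in (4) is zero for every $z$. Property 3 follows from Lemma 1, applied to $x(\sigma,z)$ and $x(\sigma^0,z)$. ∎

## B Details in the Proof of the Exchange Theorem

**Proof of Lemma 4.** We replace $Z$ by an independent copy, one row at a time. Let $E_i$ denote conditional expectation under $\mu$ given the votes of all rows other than $i$. Let $P=|I|^{-1}\sum_{i\in I}E_i$. This is the kernel of the Markov chain that resamples the votes of a random row.

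*The chain mixes.* Fix a candidate and a cluster of size $g$. A given vote vector with $r$ ones has probability $r!\,(g-r)!/(g+1)!$. So if the other rows of the cluster hold $r$ ones, row $i$ holds a one with probability $(r+1)/(g+1)$.

Run two copies of the chain with the same row choices, coupling each resampled vote optimally. Suppose they disagree in $d$ votes for this candidate and cluster. In one step, the expected change in $d$ is at most
$$\frac1{|I|}\Big(\frac{(g-1)d}{g+1}-d\Big)\le-\frac{2d}{\lambda^2b}.$$
There are at most $n^7$ votes in all. After $\tau=5\lambda^2b^2$ steps, the copies differ with probability at most $n^7e^{-10b}\le n^{-3}$. Hence, pointwise,
$$P^\tau F_h\le\int F_h\,d\mu+M^2n^{-3}.\tag{5}$$

*One row has little effect.* Votes on different candidates are independent. So $E_i$ maps a $[0,1]$-valued function of the votes on $R$ to another such function. It follows that, for each $r\ge0$, the function $G_h=P^rF_h$ has the same form as $F_h$, with the same weights. Write it as $\sum_R\nu_h(R)\phi_R$.

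Fix the votes of all rows except $i$. The votes of row $i$ are then independent across candidates. Let $\phi_R=\sum_{Q\subseteq R}\phi_{R,Q}$ be the orthogonal Hoeffding decomposition in these votes. By Cauchy–Schwarz,
$$\operatorname{Var}_i(G_h)=\sum_{Q\ne\emptyset}\Big\|\sum_{R\supseteq Q}\nu_h(R)\phi_{R,Q}\Big\|_2^2\le122\Delta\sum_R\nu_h(R)\operatorname{Var}_i(\phi_R)\le122\Delta M^2 .$$

*Privacy transfers this bound to the true transcript.* By (1), the transcript is $(\epsilon_*,\delta_*)$-DP with $\epsilon_*=\sqrt{6L}+\frac12$ and $\delta_*=\Delta+n^{-3}$. Let $H'$ be a transcript generated with the votes of row $i$ set to zero. Given the other rows, $H'$ is independent of the votes of row $i$. Therefore
$$\mathbb E\big|(G_H-E_iG_H)(Z)\big|\le e^{\epsilon_*}\,\mathbb E\big|(G_{H'}-E_iG_{H'})(Z)\big|+\delta_*M^2\le e^{\epsilon_*}M\sqrt{122\Delta}+\delta_*M^2 .$$
Since $e^{\epsilon_*}=n^{o(1)}$, this is at most $n^{-1.4}$.

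Averaging over $i$ and summing over $r<\tau$ gives $\mathbb E(F_H-P^\tau F_H)(Z)\le\tau n^{-1.4}$. Together with (5), this proves the lemma. ∎

**Proof of Lemma 5.** Let $U_{t,\omega}$ be the number of ones that cluster $t$ casts on $\omega$. For clusters of size $g$, put $\chi_g=\mathbb Ee^{2\pi iU_{t,\omega}/\lambda}$. Let $\mathcal G$ be the event that, for every candidate, block and size $g$, the average of $e^{2\pi iU_{t,\omega}/\lambda}$ over the $T$ corresponding clusters is within $1/(8\lambda^2)$ of $\chi_g$. Hoeffding's inequality, applied to real and imaginary parts, gives
$$\mu_\lambda(\mathcal G^c)\le4n^6b\lambda e^{-b^2/512}\le1/n .$$

Fix $g\le\lambda/2$, and put $\eta=g/\lambda$ and $\gamma=1/1500$. Let $s^t_\omega$ be the conditional mean of $s_\omega$ given the votes outside cluster $t$. Define
$$w_\omega=\min\{1,e^{\gamma(s_\omega-b/2)}\},\qquad w^t_\omega=\min\{1,e^{\gamma(s^t_\omega-b/2)}\},$$
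$$D_t(R)=\sum_{\omega\in R}w_\omega^t\Big(s_\omega-s_\omega^t-\frac{\eta^2}{64}\Big).$$
A cluster affects only one cosine in the score. So $|s_\omega-s^t_\omega|\le\min\{2,2\pi\eta\}$, and $D_t(R)\le2|R|$.

*Part 1.* Given the votes outside $t$, the weights $w^t_\omega\in[0,1]$ are constants. The variables $s_\omega-s_\omega^t$ are independent and centered, and each lies in an interval of length $2\pi\eta$. By Hoeffding's lemma,
$$\mathbb Ee^{\beta D_t(R)}\le\exp\Big((5\beta^2-\beta/64)\,\eta^2\sum_{\omega\in R}w_\omega^t\Big).$$
The right side equals 1 at $\beta=1/320$.

*Part 2.* For a cluster $t$ in block $l$,
$$s_\omega-s^t_\omega=\operatorname{Re}\Big[e^{2\pi ic_{\omega,l}/\lambda}\big(1-\chi_ge^{-2\pi iU_{t,\omega}/\lambda}\big)\Big].$$
On $\mathcal G$, it follows that
$$\operatorname{avg}_t(s_\omega-s^t_\omega)\ge(1-|\chi_g|^2)\frac{s_\omega}b-\frac{\eta^2}8 .$$
Let $U,U'$ be independent and uniform on $\{0,\dots,g\}$. Since $1-\cos2\pi y\ge8y^2$ for $|y|\le\frac12$,
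$$1-|\chi_g|^2=\mathbb E\Big[1-\cos\frac{2\pi(U-U')}\lambda\Big]\ge\frac{8}{\lambda^2}\cdot\frac{g(g+2)}6\ge\eta^2 .$$

So the average is at least $\eta^2/8$ when $\mathcal G$ holds and $s_\omega\ge b/4$. When $s_\omega<b/4$, we have $w_\omega\le n^{-1/6000}$. Thus, in all cases,
$$w_\omega\operatorname{avg}_t(s_\omega-s_\omega^t)\ge\frac{\eta^2}8w_\omega-3\big(n^{-1/6000}+\mathbf 1_{\mathcal G^c}\big).$$

Next, $|\log(w^t_\omega/w_\omega)|\le2\pi\gamma\eta$. This gives $w_\omega^t\le2w_\omega$ and $|w_\omega^t-w_\omega|\,|s_\omega-s_\omega^t|\le44\gamma\eta^2w_\omega$. Since $\frac18-\frac1{32}-44\gamma\ge\frac1{16}$,
$$\operatorname{avg}_tD_t(R)\ge\frac{\eta^2}{16}\sum_{\omega\in R}w_\omega-3|R|\big(n^{-1/6000}+\mathbf 1_{\mathcal G^c}\big).$$
Popular candidates have $w_\omega=1$, and $\eta\ge1/\lambda$. Rearranging proves the claim. ∎

## C Proof of Theorem 1(a)

**Regularity.** Under $\mu_\lambda$, all the counts $c_{\omega,l}$ are independent and uniform modulo $\lambda$. Each cosine is at least $3/4$ with probability at least $1/5$. So the $u_\omega\in[0,1]$ are i.i.d. with mean $\bar u\ge5^{-b}\ge n^{-1.7}$.

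By Chernoff and union bounds, with probability $1-o(1)$ every sum $\sum_{\omega\ni a}u_\omega$ lies between $0.9(N-1)\bar u$ and $1.1(N-1)\bar u$. In that case
$$W\le1.1N(N-1)\bar u,\qquad \sum_\omega u_\omega\ge0.45N(N-1)\bar u .$$
An unpopular candidate has $u_\omega\le n^{-2}=o(\bar u)$. Hence the popular candidates have total weight at least $W/4$.

**The Algorithm.** For an arbitrary dataset $x$, let $Q(x)$ be a smallest set of rows whose removal leaves no conflicting key reports, with ties broken lexicographically. Put $d(x)=|Q(x)|$. Decode the key of item $a$ as the value reported by its members outside $Q(x)$, or as 0 if $a\subseteq Q(x)$.

Select candidate $\omega$ with probability
$$p_\omega(x)=e^{-d(x)/\lambda}\,u_\omega/W,$$
and output it with its two decoded keys. With the remaining probability, output nothing.

By the definition of $W$, we have $\sum_\omega p_\omega\le\frac12$, and any given item belongs to the selected candidate with probability at most $1/N$. On a $\lambda$-regular dataset $d(x)=0$, so the output is a solution with probability at least $1/4$.

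**Privacy.** Let $x,x'$ differ in row $i$. Each score changes by at most $2\pi/\lambda$, and $d$ changes by at most 1. So $\log p_\omega$ changes by at most $(32\pi+1)/\lambda\le128/\lambda$. Since $\sum_\omega p_\omega\le\frac12$, the same bound holds for the probability of selecting nothing. The selection alone is therefore $(128/\lambda,0)$-DP.

It remains to bound the probability, under $x$, of selecting a candidate whose keys are decoded differently under $x$ and $x'$. This probability is the additive term in the privacy guarantee.

If $d(x)>3\lambda L$, a candidate is selected with probability at most $n^{-3}$. Otherwise, the two decodings agree on every item not contained in $Q(x)\cup Q(x')\cup\{i\}$. This set has at most $7\lambda L$ rows, so it contains at most a fraction $(7\lambda L/n)^3$ of the items. Each item is selected with probability at most $1/N$. In both cases the probability is at most $(7\lambda L/n)^3$. ∎

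## D Proofs Involving Optimal Composition

**The Total Variation Bound of Section 4.1.** By decreasing the parameters, we may assume $0<V\le1$. Let step $j$ apply $\epsilon_j$-randomized response to one bit of one row. The outputs $Y_j\in\{\pm1\}$ are independent, with means $\pm\tanh(\epsilon_j/2)$ according to the bit. With $t_j=\epsilon_j/(2\sqrt V)$,
$$\mathbb Ee^{i\sum_jt_jY_j}=\prod_j\big(\cos t_j\pm i\tanh(\epsilon_j/2)\sin t_j\big).$$
This product has modulus at least $1-\sum_jt_j^2/2=7/8$. Its argument is $\pm\sum_j\arctan(\tanh(\epsilon_j/2)\tan t_j)$, and the sum lies in $[\sqrt V/8,\sqrt V/2]$. So $\mathbb E\sin(\sum_jt_jY_j)$ is at least $\sqrt V/10$ for one value of the bit and at most $-\sqrt V/10$ for the other. The total variation distance is therefore at least $\sqrt V/10$.

**Proof of Theorem 4.** For $1\le m\le k-1$, put
$$e_m=\sqrt{v/(2m)},\qquad g_m=\lceil8\log(m/\delta)/e_m\rceil .$$
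Take $n$ sufficiently large. In an admissible stream, every row carries the same label $m$. In each of $m$ rounds, the first $g_m$ rows receive a common key in $(0,1]$ and the other rows receive 0. The analyst must announce each key in its own round.

*Part 1.* Read the label by the exponential mechanism with parameter $\sqrt{v/2}$. In each round, compute the gap between the two largest counts of nonzero values, and add Laplace noise of scale $2/e_m$. Release the most frequent nonzero value if the result exceeds $2+(2/e_m)\log(m/\delta)$.

The gap has sensitivity 2. It is at most 2 whenever a neighbor has a different most frequent value. So each round is $(e_m,\delta/m)$-DP. On admissible data, a round fails with probability at most $2(\delta/m)^3$. The budget is $(v,\delta)$, and Lemma 2 gives the stated guarantee.

*Part 2.* Step $j$ could publish a row with probability $\delta_j$. Certification therefore implies $1-\prod_j(1-\delta_j)\le\delta^{2/3}$, and so $\Delta\le2\delta^{2/3}$.

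Fix $m$, draw the keys independently and uniformly, and apply Lemma 3 with $g=g_m$. In the construction of Appendix A, a key is almost surely not newly exposed outside its own round. Before that round, the step has the same law under $\sigma$ and $\sigma^0$. After it, membership in $B_j$ is determined by the answer already announced.

Hence each step exposes at most one key, and does so with probability at most $g_me^{g_m\epsilon_j}\delta_j$. Since $g_m\le9\log(m/\delta)/e_m$, the steps with $\epsilon_j\le e_m/36$ expose in expectation at most
$$g_m(m/\delta)^{1/4}\Delta\le26\,m^{3/4}\delta^{7/24}\log(m/\delta)\le m/20$$
keys. At least $m/10$ keys are exposed in expectation. So the schedule has at least $m/20$ steps with $\epsilon_j>e_m/36$.

Take $m=20i$. For every $i\le k'=\lfloor(k-1)/20\rfloor$, the $i$th largest $\epsilon_j$ is then at least
$$a_i=\sqrt{v/i}\,/230 .$$
Run $a_i$-randomized response on a single bit in these steps. The privacy loss stochastically dominates $\sum_{i\le k'}a_i\xi_i$, where the $\xi_i$ are independent uniform signs.

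Montgomery-Smith [5] shows that there is an absolute constant $c_0\in(0,1)$ such that, for every nonincreasing nonnegative sequence $(a_i)$ and every integer $t\ge1$,
$$\mathbb P\Big(\sum_ia_i\xi_i\ge c_0\Big(t\sum_{i>t}a_i^2\Big)^{1/2}\Big)\ge c_0e^{-t/c_0}.$$
Choose $t=\lfloor c_0\log(1/\delta)/8\rfloor$. Since $k\ge\log^2(1/\delta)$, we have $\sum_{t<i\le k'}1/i\ge\frac14\log k$ for small $\delta$. So with probability at least $\delta^{1/4}$, the privacy loss is at least some
$$u=\Omega\big(\sqrt{v\log(1/\delta)\log k}\big).$$
In particular, $u\ge\delta^{1/8}$. If $\epsilon'\le u/2$, this event would force an additive term of at least $\delta^{1/4}(1-e^{-u/2})>\delta^{2/3}$ in the definition of DP. Hence $\epsilon'>u/2$. ∎
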